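# The Complexity of Stationarity Conditions for Affine Programs with Vanishing Constraints and Fixed Charges

Claude

*Autonomous unpublished manuscript*

**Abstract:** Stationarity conditions for mathematical programs with vanishing constraints (MPVCs) serve as stopping criteria. We determine how hard it is to meet them when the constraint functions are affine and the objective is affine up to finitely many fixed charges. Such an objective is only lower semi-continuous, and stationarity is expressed through directional convexificators. We assume that a feasible point is given and that dropping the product constraints leaves a bounded polyhedron. The task is to compute an exact stationary point together with its multipliers. From weak to strong stationarity, there are exactly eight closed, scale-invariant conditions on the biactive multipliers. Three of them, including weak stationarity, can be met in polynomial time. Three, including T- and Mordukhovich stationarity, are PLS-complete, even under linear independence. One is complete for local search with PPAD steps, and is therefore both PLS-hard and PPAD-hard. For the last, strong stationarity, existence is NP-complete. The lower bounds are obtained by prescribing the Wolfe dual.

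**Keywords:** vanishing constraints; directional convexificators; stationarity; Wolfe duality; PLS; PPAD

**MSC:** 90C33; 90C46; 90C60; 49J52; 68Q17

## 1. Introduction

MPVCs go back to the work of Achtziger and Kanzow [1] on truss design. The usual constraint qualifications tend to fail for them, so the Karush–Kuhn–Tucker (KKT) conditions have been replaced by a hierarchy of stationarity conditions. Weak, Mordukhovich (M) and strong stationarity are treated in [2], and T-stationarity was introduced in [3]. Benko and Gfrerer [4] reach a refinement of M-stationarity by switching between branches of the feasible set. Harder [5] used the Poincaré–Miranda theorem to obtain necessary conditions between M- and strong stationarity. Approximate versions are studied in [6]. For complementarity constraints, Kanzow and Schwartz [7] showed that several relaxation methods lose their M-stationarity guarantee when the subproblems are solved inexactly.

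Convexificators [8] and their directional version [9] extend multiplier rules to nonsmooth and discontinuous data. Mohapatra, Sachan and Laha [10] carried weak, M- and strong stationarity and the Wolfe dual over to this setting. They propose these conditions as stopping criteria: minimizers are out of reach, so an algorithm should seek a stationary point that can actually be computed. They also ask what their results mean for approximation by differences of convex (DC) functions; see [11] for such approximations. This leaves open which conditions can be met efficiently, and which can be obtained from a DC model.

These are questions about total search problems. The class PLS [12] captures local search, and PPAD [13] captures Brouwer fixed points and Nash equilibria. Neither is known to contain the other, and both inclusions fail in the black-box model; see [14]. Fearnley, Goldberg, Hollender and Savani [15,16] proved that finding a KKT point on a cube is complete for PPAD ∩ PLS, even for quadratic objectives. Finding second-order stationary points is PLS-complete [17]. We know of no corresponding classification for vanishing constraints.

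We give one for affine constraint functions and affine objectives with fixed charges. A feasible point is given, the polyhedron left by dropping the product constraints is bounded, and the output is an exact stationary point with its multipliers. Let $\alpha_k$ and $\beta_k\ge0$ be the multipliers of $H_k\ge 0$ and $G_k\le 0$ at a biactive index. The results are as follows.

| Condition | Name | Complexity |
|---|---|---|
| none | weak | polynomial time |
| $\alpha_k\beta_k\ge0$ | | polynomial time |
| $\alpha_k\ge0$ | | polynomial time |
| $\alpha_k\beta_k\le0$ | T | PLS-complete |
| $\alpha_k\beta_k=0$ | M | PLS-complete |
| $\beta_k=0$ | $\Lambda_0$ | PLS-complete |
| $\alpha_k\ge0,\ \alpha_k\beta_k=0$ | $\Lambda_+$ | $\mathrm{PLS}^{\mathrm{PPAD}}$-complete |
| $\alpha_k\ge0,\ \beta_k=0$ | strong | existence is NP-complete |

Here $\mathrm{PLS}^{\mathrm{PPAD}}$ denotes local search in which each step solves a PPAD problem (Definition 2). Thus $\Lambda_+$ holds at every local minimizer, but no local search with polynomial-time steps can certify it unless PPAD ⊆ PLS. Under linear independence, the last five rows all become PLS-complete. None of the lower bounds needs fixed charges.

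Section 2 collects definitions and known results. Section 3 formulates the problem and proves the necessary conditions and the upper bounds. Section 4 constructs programs with a prescribed Wolfe dual, proves the lower bounds, and applies them to DC reformulations. Section 5 concludes.

## 2. Preliminaries

We write $\mathbf 1$ for the vector of ones and put $[a]_0^1:=\min\{1,\max\{0,a\}\}$, componentwise for vectors. For a finite concave function $\phi$, the set $\partial\phi(\beta)$ is its superdifferential. It is additive in $\phi$. For a finite minimum, it is the convex hull of the superdifferentials of the active functions.

**Definition 1** ([9]). *A vector $d$ is a continuity direction of $f$ at $\zeta$ if $f(\zeta+\tau d)\to f(\zeta)$ as $\tau\downarrow0$. These directions form the cone $D_f(\zeta)$. A closed set $C$ is an upper regular directional convexificator of $f$ at $\zeta$ if*

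$$\limsup_{\tau\downarrow0}\frac{f(\zeta+\tau d)-f(\zeta)}{\tau}=\sup_{\xi\in C}\langle\xi,d\rangle\qquad\text{for all } d\in D_f(\zeta).$$

All numerical data are rational and written in binary. A *reduction* consists of two polynomial-time maps. The first transforms an instance, and the second turns every solution of the transformed instance into a solution of the original one.

**Definition 2.** *Let $V:\{0,1\}^m\to\mathbb N$, $\Sigma$ and $\mathcal E$ be given by Boolean circuits, where $\Sigma$ takes values in $\{0,1\}^m$.*

*(a) PLS consists of the problems reducible to finding $x$ with $V(\Sigma(x))\ge V(x)$.*

*(b) PPAD consists of the problems reducible to End-of-Line. In that problem, circuits describe a directed graph with in- and out-degrees at most one, a source is given, and one must find a sink or another source.*

*(c) $\mathrm{PLS}^{\mathrm{PPAD}}$ consists of the problems reducible to the following one. Each $\mathcal E(x)$ is an instance of End-of-Line. Find $x$ and a solution $u$ of $\mathcal E(x)$ such that $V(\Sigma(x,u))\ge V(x)$.*

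The problem in (c) always has a solution, since $x$ can be a minimizer of $V$. Its class contains both PLS and PPAD. Search classes with oracles are studied in [18]; we use only the definition above.

**Proposition 1.**

*(a) ([12]) The following problem, FLIP, is PLS-complete. Given $V$, find a local optimum, that is, an $x$ at which no change of one coordinate decreases $V$.*

*(b) ([19]) Given a square matrix $A$ with integer entries at least $2$, it is PPAD-complete to find $z$ with*

$$z\ge0,\qquad Az-\mathbf 1\ge0,\qquad\langle z,Az-\mathbf 1\rangle=0.\tag{1}$$

*(c) ([20]) Consider a continuous self-map of a cube. Suppose that a polynomial-time algorithm returns, for each rational point, a polyhedron containing it and an affine map that agrees with the given map there, both of size polynomial in the instance alone. Then finding an exact fixed point is in PPAD.*

*(d) ([15,16]) Let a function $F$ on a cube and its Lipschitz gradient be given by well-behaved arithmetic circuits in the sense of [15], together with a Lipschitz constant and $\varepsilon>0$. Finding an $\varepsilon$-KKT point is complete for PPAD ∩ PLS, already for quadratic $F$.*

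In (b), the normalized solutions are the symmetric equilibria of the symmetric game with cost matrix $A$. Bimatrix games reduce to these by the usual symmetrization.

The next lemma follows from the size bounds for Farkas certificates and for roots of polynomials; see [21].

**Lemma 1.** *For data of encoding length $\sigma$ there is $\varepsilon=2^{-\mathrm{poly}(\sigma)}$ with two properties. A system of linear equations and weak inequalities is solvable if some point violates each of them by at most $\varepsilon$. A nonzero univariate polynomial has no root in $(0,\varepsilon]$.*

**Definition 3.** *A concave circuit is a list of functions $\phi_j=\min\{a_j,a_j'\}$, $j=1,\dots,N$. Each of $a_j,a_j'$ is an affine function of $\beta$ plus a nonnegative combination of $\phi_1,\dots,\phi_{j-1}$. The circuit computes the concave function $\phi:=\phi_N$.*

Concave circuits are closed under minima and nonnegative combinations. An example is

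$$\delta(\beta):=\sum_k\min\{\beta_k,1-\beta_k\},$$

which on the unit cube is the $\ell_1$-distance to a nearest vertex.

**Lemma 2.** *The following objects can be computed in polynomial time.*

*(a) For a concave circuit $\phi$, a nonempty polytope $Q$ and linear maps $\rho,p$ such that*

$$\phi(\beta)=\min_{v\in Q}\ \rho(v)+\langle p(v),\beta\rangle\qquad\text{for all }\beta .$$

*The polytope is described by $v\ge0$ and linearly independent equations. Every minimizer $v$ satisfies $p(v)\in\partial\phi(\beta)$.*

*(b) For a Boolean circuit $U:\{0,1\}^m\to\mathbb N$, a concave circuit $\hat U$ that agrees with $U$ on $\{0,1\}^m$ and is nonnegative on $[0,1]^m$, together with a Lipschitz constant $\ell\ge1$ for the $\ell_1$-norm. In particular, if $z$ is a vertex nearest to $\beta\in[0,1]^m$, then*

$$U(z)\le\hat U(\beta)+\ell\,\delta(\beta).\tag{2}$$

**Proof.** (a) Regard the $\phi_j$ as variables. Then $\phi(\beta)$ is the maximum of $\phi_N$ subject to $\phi_j\le a_j$ and $\phi_j\le a_j'$. The dual linear program has variables $v_j,v_j'\ge0$. Its equations say that $v_N+v_N'=1$ and that each earlier sum $v_j+v_j'$ is a fixed nonnegative combination of later variables. This triangular system defines $Q$, and $\beta$ enters only the dual objective. For a minimizer $v$, the function $\rho(v)+\langle p(v),\cdot\rangle$ majorizes $\phi$ and touches it at $\beta$.

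(b) Move all negations to the inputs, which at most doubles the circuit. Replace the literals by $\beta_k$ and $1-\beta_k$, AND by $\min\{a,a'\}$, and OR by $\min\{1,a+a'\}$. Add the output bits with their binary weights. Each gate at most doubles the Lipschitz constant. □

## 3. Problem Formulation and Optimality Conditions

### 3.1. Problem Formulation

We consider the program

$$\begin{aligned}\min\ \ &f(\zeta):=f_0(\zeta)+\sum_{s=1}^rc_s\,\mathbb 1[t_s(\zeta)>0]\\ \text{s.t.}\ \ &g(\zeta)\le0,\quad h(\zeta)=0,\\ &H_k(\zeta)\ge0,\quad G_k(\zeta)H_k(\zeta)\le0,\qquad k\in L:=\{1,\dots,l\},\end{aligned}\tag{3}$$

where $f_0,t_s,g_i,h_j,G_k,H_k$ are affine functions on $\mathbb R^n$ and the fixed charges $c_s$ are positive. Let $S$ be its feasible set, and put $P:=\{g\le0,\ h=0,\ H\ge0\}$. An *instance* is a program (3) with bounded $P$, together with a point $\zeta^0\in S$.

At $\zeta\in S$, put $I_+:=\{k:H_k(\zeta)>0\}$. The other indices form $I_{0+}$, $I_{0-}$ and $I_{00}$, according to the sign of $G_k(\zeta)$. Indices in $I_{00}$ are called biactive.

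The objective is lower semi-continuous, and

$$D_f(\zeta)=\{d:\langle\nabla t_s,d\rangle\le0\text{ whenever }t_s(\zeta)=0\}.$$

The set $\{\nabla f_0\}$ is an upper regular directional convexificator. The normal cone to $D_f(\zeta)$ at the origin is generated by the gradients $\nabla t_s$ with $t_s(\zeta)=0$. With gradients as the convexificators of the constraints, the weak stationarity system of [10, Definition 6] takes the following form.

**Definition 4.** *A multiplier at $\zeta\in S$ is a vector $\lambda=(\mu,\nu,\eta,\alpha,\beta)$ with $\mu,\eta,\beta\ge0$ and*

$$\nabla f_0+\sum_i\mu_i\nabla g_i+\sum_j\nu_j\nabla h_j+\sum_s\eta_s\nabla t_s-\sum_k\alpha_k\nabla H_k+\sum_k\beta_k\nabla G_k=0,\tag{4}$$

$$\mu_ig_i(\zeta)=\eta_st_s(\zeta)=\alpha_kH_k(\zeta)=\beta_kG_k(\zeta)=0,\qquad\alpha_k\ge0\ \text{ if }G_k(\zeta)<0.\tag{5}$$

*It is a $\Lambda$-multiplier, and $\zeta$ is $\Lambda$-stationary, if also $(\alpha_k,\beta_k)\in\Lambda$ for all $k\in I_{00}$.*

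The multipliers at $\zeta$ form a convex set, and $\alpha_k\beta_k=0$ for $k\notin I_{00}$. Within $\Lambda_W:=\mathbb R\times\mathbb R_+$ we define

$$\Lambda_T:=\{\alpha\beta\le0\},\qquad\Lambda_M:=\{\alpha\beta=0\},\qquad\Lambda_0:=\{\beta=0\},$$

$$\Lambda_+:=\{\alpha\ge0,\ \alpha\beta=0\},\qquad\Lambda_S:=\{\alpha\ge0,\ \beta=0\}.$$

The sets $\Lambda_W$, $\Lambda_M$ and $\Lambda_S$ give the GW-, GM- and GS-stationary points of [10].

Multiplying $G_k$ or $H_k$ by a positive number does not change the program. We therefore call $\Lambda$ *admissible* if it is closed, satisfies $\Lambda_S\subseteq\Lambda\subseteq\Lambda_W$, and is invariant under positive scaling of each coordinate.

**Lemma 3.** *There are exactly eight admissible sets. Three contain $\mathbb R^2_+$, namely $\mathbb R_+^2$, $\mathbb R_+^2\cup\Lambda_0$ and $\Lambda_W$. The other five are $\Lambda_T$ and its subsets $\Lambda_M,\Lambda_0,\Lambda_+,\Lambda_S$.*

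**Proof.** The orbits of the scalings in $\Lambda_W\setminus\Lambda_S$ are two open rays and two open quadrants. Without either quadrant, there are four choices of rays. With only the left quadrant, closedness gives $\Lambda_T$. With the right quadrant, closedness leaves the three sets containing $\mathbb R_+^2$. □

**Definition 5.** *$\mathrm{STAT}(\Lambda)$ is the problem of computing, for a given instance, a $\Lambda$-stationary point and a $\Lambda$-multiplier. An instance satisfies LICQ if, at each $\zeta\in S$, the gradients of those functions $t_s,g_i,h_j,G_k,H_k$ that vanish at $\zeta$ are linearly independent.*

### 3.2. Necessary Optimality Conditions

For $J\subseteq L$ and $Z\subseteq\{1,\dots,r\}$, let $\mathrm{LP}(J,Z)$ be the problem of minimizing $f_0+\sum_{s\notin Z}c_s$ over $P$ subject to

$$G_k\le0\ \ (k\in J),\qquad H_k=0\ \ (k\notin J),\qquad t_s\le0\ \ (s\in Z).$$

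Its feasible points belong to $S$, and its objective majorizes $f$ on them. For $\zeta\in S$ and $K\subseteq I_{00}$, put

$$\mathrm{LP}_\zeta(K):=\mathrm{LP}\big(I_+\cup I_{0-}\cup K,\ \{s:t_s(\zeta)\le0\}\big).$$

The point $\zeta$ is feasible for this program, with value $f(\zeta)$. Call $K$ *improving* if $\zeta$ is not optimal. If $K$ is not improving, linear programming duality yields in polynomial time a multiplier $\lambda^K$ with

$$\alpha^K_k\ge0\ \ (k\in K),\qquad\beta^K_k=0\ \ (k\in I_{00}\setminus K).\tag{6}$$

Put $\lambda^K:=0$ for improving $K$. For $\tau\in[0,1]^{I_{00}}$, define the Lovász extension

$$\lambda(\tau):=\int_0^1\lambda^{\{k:\tau_k>\theta\}}\,d\theta .$$

This is a convex combination of at most $|I_{00}|+1$ vectors $\lambda^K$. It is continuous in $\tau$ and affine wherever the order of the coordinates is fixed. Hence Proposition 1(c) applies to the map

$$\Psi_\zeta(\tau):=\big([\tau_k-\alpha_k(\tau)]_0^1\big)_{k\in I_{00}}.$$

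**Lemma 4.** *Let $\tau$ be a fixed point of $\Psi_\zeta$. Either some $K$ with positive weight in $\lambda(\tau)$ is improving, or $\lambda(\tau)$ is a $\Lambda_+$-multiplier.*

**Proof.** Suppose that no such $K$ is improving. Then $\lambda(\tau)$ is a multiplier, by convexity. Let $k\in I_{00}$.

If $\tau_k=0$, the fixed point equation gives $\alpha_k\ge0$, and (6) gives $\beta_k=0$. If $0<\tau_k<1$, the equation gives $\alpha_k=0$. If $\tau_k=1$, it gives $\alpha_k\le0$, while (6) gives $\alpha_k\ge0$. □

**Theorem 1.** *Every local minimizer of (3) is $\Lambda$-stationary for every admissible $\Lambda\ne\Lambda_S$.*

**Proof.** A local minimizer $\zeta$ minimizes each $\mathrm{LP}_\zeta(K)$ locally, hence globally. Thus $\lambda^\emptyset$ is a $\Lambda_0$-multiplier. Brouwer's theorem and Lemma 4 give a $\Lambda_+$-multiplier. Every admissible $\Lambda\ne\Lambda_S$ contains $\Lambda_0$ or $\Lambda_+$. □

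**Remark 1.** *We do not claim Theorem 1 as new for smooth data. Combining branch multipliers by a fixed point argument is Harder's idea [5]. The Lovász extension lets us evaluate the fixed point map in polynomial time.*

**Example 1.** *For $A$ as in Proposition 1(b), minimize $-\langle\mathbf 1,\zeta\rangle$ with $g=\zeta-\mathbf 1$, $H=\zeta$ and $G=A^\top\zeta$. Then $S=\{0\}$, all indices are biactive, and (4) reads $\alpha=A\beta-\mathbf 1$.*

*There is no $\Lambda_S$-multiplier, and $\beta=0$ gives a $\Lambda_0$-multiplier. The $\Lambda_+$-multipliers are exactly the solutions of (1). Finding one is therefore PPAD-hard even when the unique feasible point is known.*

### 3.3. Computing Stationary Points

**Theorem 2.** *Let $\Lambda$ be admissible.*

*(a) If $\Lambda\supseteq\mathbb R_+^2$, then $\mathrm{STAT}(\Lambda)$ is solved by at most $l+r+1$ linear programs.*

*(b) If $\Lambda\supseteq\Lambda_0$, then $\mathrm{STAT}(\Lambda)$ is in PLS. On instances satisfying LICQ, this holds for every $\Lambda$.*

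*(c) $\mathrm{STAT}(\Lambda_+)$ is in $\mathrm{PLS}^{\mathrm{PPAD}}$.*

**Proof.** (a) Starting at $\zeta^0$, repeatedly replace $\zeta$ by a solution of $\mathrm{LP}_\zeta(I_{00})$. This program is defined by the sets $\{k:G_k(\zeta)\le0\}$ and $\{s:t_s(\zeta)\le0\}$, and both sets can only grow. Within $l+r+1$ steps, some step changes neither. At the resulting point $I_{00}$ is not improving, and (6) gives an $\mathbb R_+^2$-multiplier.

(b) Take the pairs $x=(J,Z)$ as states. Let $\zeta(x)$ be the solution of $\mathrm{LP}(J,Z)$ returned by a fixed polynomial-time algorithm, or $\zeta^0$ if this program is infeasible. The numbers $f(\zeta(x))$ have polynomial length. Scaling, rounding and shifting turn them into natural numbers $V(x)$ in the same order.

If $K$ is improving at $\zeta=\zeta(x)$, then the state defining $\mathrm{LP}_\zeta(K)$ has a smaller value than $x$. Let $\Sigma(x)$ be the state defining $\mathrm{LP}_\zeta(\emptyset)$. If $V(\Sigma(x))\ge V(x)$, then $\lambda^\emptyset$ is a $\Lambda_0$-multiplier.

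Under LICQ, let $\Sigma$ try both $K=\emptyset$ and $K=I_{00}$, as in [4]. If neither is improving, uniqueness of the multiplier gives $\lambda^\emptyset=\lambda^{I_{00}}$. By (6), this is a $\Lambda_S$-multiplier.

(c) Use the same states and values. Let $\mathcal E(x)$ encode the fixed point problem for $\Psi_{\zeta(x)}$. The circuit $\Sigma$ decodes a fixed point $\tau$ and examines the sets with positive weight in $\lambda(\tau)$. It moves to the state of an improving set if there is one, and otherwise stays at $x$. If $V$ does not decrease, Lemma 4 gives a $\Lambda_+$-multiplier. □

## 4. Duality and Lower Bounds

For the lower bounds we design the dual first. Let $\phi$ be a concave circuit on $\mathbb R^l$, let $B$ be an $l\times l$ matrix with nonnegative entries, and let $b\in\mathbb Q^l$. Take $Q,\rho,p$ from Lemma 2(a), and choose $\kappa>\max_{v\in Q}\|p(v)\|_\infty$. Consider the following MPVC in the variables $(v,d)$:

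$$\begin{aligned}\min\ \ &f(v,d):=\rho(v)-\langle b,d\rangle\\ \text{s.t.}\ \ &v\in Q,\quad d\le\kappa\mathbf 1,\quad H_k\ge0,\quad G_kH_k\le0\quad(k\in L),\\ \text{where}\ \ &H:=d,\qquad G:=p(v)+d+B^\top d.\end{aligned}\tag{7}$$

Its polyhedron $P$ is bounded, and every $(v,0)$ with $v\in Q$ is feasible. Call an index $k$ a *bit* if $b_k=1$ and row $k$ of $B$ vanishes. The next lemma shows that, at a stationary point, the Wolfe dual objective (the Lagrangian) equals $\phi(\beta)$.

**Lemma 5.** *Let $\lambda$ be a multiplier at a feasible point $(v,d)$ of (7), and put $p:=p(v)$. Then*

$$\alpha=\beta+B\beta-b,\qquad p\in\partial\phi(\beta),\qquad f(v,d)=\phi(\beta).\tag{8}$$

*Let $k$ be a bit. If $\lambda$ is a $\Lambda_T$-multiplier, then $\beta_k\in[0,1]$. If it is a $\Lambda_M$-multiplier, then $\beta_k\in\{0,1\}$. In both cases, provided $(B^\top d)_k=0$,*

$$p_k>0\ \Rightarrow\ \beta_k=0,\qquad p_k<0\ \Rightarrow\ \beta_k=1.\tag{9}$$

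**Proof.** If $d_k>0$, then $G_k\le0$, so $d_k\le-p_k<\kappa$. The upper bounds on $d$ are therefore inactive, and the $d$-part of (4) is the first relation in (8). The $v$-part says that $v$ minimizes $\rho+\langle p(\cdot),\beta\rangle$ over $Q$, which gives the second relation. By (5),

$$f=f-\langle\alpha,H\rangle+\langle\beta,G\rangle=\rho(v)+\langle p,\beta\rangle=\phi(\beta).$$

For a bit, $\alpha_k=\beta_k-1$, and the sign of $\alpha_k\beta_k$ gives the stated ranges. Now let $(B^\top d)_k=0$, so that $p_k=G_k-H_k$. If $p_k>0$, then $G_k>0$ and $\beta_k=0$. If $p_k<0$, then $H_k>0$ or $G_k<0$. Either way $\alpha_k\ge0$, so $\beta_k=1$. □

**Theorem 3.** *$\mathrm{STAT}(\Lambda_T)$ is PLS-hard, even on instances that satisfy LICQ and have no fixed charges.*

**Proof.** Let $V$ be an instance of FLIP. If the vertex $x$ is not a local optimum, let $\iota(x)$ be the first coordinate whose change decreases $V$. We may assume that $0$ is not a local optimum. We construct a concave function that is small only near the edges selected by $\iota$.

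*Step 1: construction.* Choose an integer $c>2\max V$. For $i\le m$ and $e\in\{0,1\}$, define a function $U_{ie}$ of the Boolean coordinates $x_{-i}=(x_j)_{j\ne i}$ as follows. Complete $x_{-i}$ to a vertex $x$ by setting $x_i=e$, and put

$$U_{ie}(x_{-i}):=\begin{cases}2V(x),&\text{if }x\text{ is not a local optimum and }\iota(x)=i,\\ c+2,&\text{otherwise.}\end{cases}$$

Let $\ell$ be a common Lipschitz constant of the $\hat U_{ie}$, and choose $\Gamma>\max\{\ell,2(c+1)\}$. Define

$$\phi_{ie}(\beta):=\hat U_{ie}(\beta_{-i})+\Gamma\delta(\beta_{-i})-(1-2e)(\beta_i-e),\qquad\phi:=\min_{i,e}\phi_{ie}.$$

On the cube, $(1-2e)(\beta_i-e)=|\beta_i-e|\in[0,1]$.

Take (7) with $B=0$ and $b=\mathbf 1$, and add the constraint $f\le c$. Let $v^0$ minimize $\rho$ over $Q$, and put $d^0:=\max\{0,-p(v^0)\}$. This point satisfies $G,H\ge0$, $G_kH_k=0$ and $d^0<\kappa\mathbf 1$. Moreover,

$$f(v^0,d^0)\le\phi(0)\le2V(0)<c.$$

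It therefore serves as the given feasible point.

*Step 2: decoding.* Consider a $\Lambda_T$-stationary point with its multiplier. If $\mu_0$ is the multiplier of $f\le c$, divide all the others by $1+\mu_0$. This gives a $\Lambda_T$-multiplier for (7). By Lemma 5, we have $\beta\in[0,1]^m$, $\phi(\beta)\le c$ and (9). Let $z$ be a vertex nearest to $\beta$. We claim that $z$ is a local optimum.

Let $\phi_{ie}$ be active at $\beta$. Then $\Gamma\delta(\beta_{-i})\le c+1$, so $|\beta_j-z_j|<1/2$ for $j\ne i$. By (2),

$$U_{ie}(z_{-i})\le\phi(\beta)+1\le c+1.$$

The vertex $x$ with $x_{-i}=z_{-i}$ and $x_i=e$ therefore satisfies $\iota(x)=i$ and $2V(x)\le\phi(\beta)+1$. Call $\phi_{ie}$ *outgoing* if $x=z$, and *incoming* otherwise. In the incoming case $V(x)\ge V(z)+1$, so

$$\phi(\beta)\ge2V(z)+1.\tag{10}$$

Every $\pi\in\partial\phi_{ie}(\beta)$ satisfies $(1-2z_j)\pi_j\ge\Gamma-\ell>0$ for $j\ne i$. The number $(1-2z_i)\pi_i$ equals $1$ in the incoming case and $-1$ in the outgoing case. The vector $p$ is a convex combination of such supergradients of active functions.

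Suppose that $z$ is not a local optimum, and put $i^*:=\iota(z)$. The only possible outgoing function is $\phi_{i^*z_{i^*}}$. Hence $(1-2z_j)p_j>0$ for every $j\ne i^*$, and (9) gives $\beta_j=z_j$ for these $j$. It follows that

$$\phi(\beta)\le\phi_{i^*z_{i^*}}(\beta)\le2V(z).$$

By (10), no incoming function is active. Thus $(1-2z_{i^*})p_{i^*}=-1$, and (9) gives $\beta_{i^*}=1-z_{i^*}$. This contradicts the choice of $z$.

*Step 3: LICQ.* List all the functions $g_i,G_k,H_k$ of the instance as $e_1,e_2,\dots$, and replace $e_j$ by $e_j-\varepsilon^j$, where $\varepsilon=2^{-\mathrm{poly}}$. The polyhedron $P$ remains bounded. Keep $v^0$, and take each $d_k$ to be the least number that makes the new $G_k$ and $H_k$ nonnegative. This changes each $d_k^0$ by at most $\varepsilon$, so the new point is feasible.

Suppose that active gradients are dependent at some feasible point. A minimal dependence has coefficients of polynomial length. It involves some $e_j$, because the equations of $Q$ are independent. The same combination of the unperturbed functions is constant. Evaluating it at the point gives a nonzero polynomial of polynomial length with root $\varepsilon$. Lemma 1 excludes this, so LICQ holds.

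Now let $\lambda$ be a $\Lambda_T$-multiplier at a point $\zeta'$ of the perturbed instance. Require $h(\zeta)=0$, and require $e_j(\zeta)=0$, $\ge0$ or $\le0$ according as $e_j(\zeta')-\varepsilon^j$ is zero, positive or negative. The point $\zeta'$ violates this system by at most $\varepsilon$. By Lemma 1 it has a solution $\zeta$, which we find by linear programming.

This $\zeta$ is feasible for the unperturbed instance. Conditions (4), (5) and $\alpha_k\beta_k\le0$ continue to hold for $\lambda$ at $\zeta$. Hence Step 2 applies. □

**Remark 2.** *The proof also covers complementarity constraints. Impose $0\le H\perp G\ge0$ in Step 1, and allow $\beta$ to have any sign. C-stationarity then means $\alpha_k\beta_k\le0$, which again gives $\beta\in[0,1]^m$ and (9). Hence finding a C-stationary point of an affine program with complementarity constraints is PLS-hard, even with a given feasible point and under linear independence.*

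The same edges show that Theorem 2(a) depends on the form of the discontinuities.

**Example 2.** *Let $V,\iota,c$ be as above. For a vertex $x$ that is not a local optimum, let $e_x$ point from $x$ to its neighbor in coordinate $\iota(x)$. Define*

$$f(\zeta):=\begin{cases}2V(x)-\tau,&\zeta=x+\tau e_x,\ 0\le\tau<1,\\ 2V(\zeta),&\zeta\text{ is a local optimum},\\ c+\langle\mathbf 1,\zeta\rangle,&\text{otherwise},\end{cases}$$

*and minimize this lower semi-continuous function over $[0,1]^m$.*

*At $x+\tau e_x$, the cone $D_f$ is the ray or line spanned by $e_x$, and $\{-e_x\}$ is an upper regular directional convexificator. Since $e_x$ is a feasible direction, pairing the weak stationarity inclusion of [10] with $e_x$ gives $0\le-1$. At points of the third kind the gradient is $\mathbf 1$, so only the origin could be stationary. The origin is of the first kind. Thus, with these convexificators, every weakly stationary point solves FLIP.*

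For $\Lambda_+$ we make the multipliers solve a fixed point problem that depends on the state of the local search. The next lemma adapts the known passage from fixed point problems to piecewise linear circuits and complementarity systems [20,22].

**Lemma 6.** *Let $(V,\mathcal E,\Sigma)$ be as in Definition 2(c). In polynomial time one can compute $B\ge0$ and $b$, indexed by $m$ bits and by further internal indices, with the following properties. Two groups $u$ and $w$ of internal coordinates of $\beta$ have $b_k=1$. If the bit coordinates form a Boolean vector $x$ and*

$$\beta_k=\max\{0,\ b_k-(B\beta)_k\}\qquad\text{for all internal }k,\tag{11}$$

*then $u$ and $w$ are Boolean, $u$ solves $\mathcal E(x)$, and $w=\Sigma(x,u)$.*

**Proof.** By Proposition 1(b), we can compute from $x$ a matrix $A$ such that every solution of (1) yields a solution of $\mathcal E(x)$. By duplicating rows and columns, we make its order $N$ independent of $x$.

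Replace $\mathbf 1$ in (1) by the vector $q$ with $q_i:=1+\varepsilon^i$. For each basis $D$ of $(A,-I)$, the entries of $D^{-1}q$ are nonzero polynomials in $\varepsilon$. By Lemma 1, choose $\varepsilon$, independently of $x$, so that none of them vanishes on $(0,\varepsilon]$. Then $q$ is not in the span of fewer than $N$ columns.

A solution $(z,Az-q)$ of the perturbed problem has at most $N$ nonzero entries, so these correspond to a basis. Consequently, the positive entries of $z$ are at least $2^{-\sigma}$ for a polynomially bounded $\sigma$. The support of $z$ determines the basis, and letting $\varepsilon\downarrow0$ shows that this basis also solves (1). Hence a Boolean circuit computes $u$ and $w$ from $x$ and the support of $z$.

We express all of this by equations $y=[a]_0^1$, where $a$ is affine in the variables. Boolean gates have this form. So does the product $[e+z_j-1]_0^1$ of a Boolean value $e$ with $z_j\in[0,1]$. We compute the binary digits of $A$ from $x$, multiply them by the $z_j$, and impose

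$$z_i=[z_i-(Az-q)_i]_0^1 .$$

If $z_i=1$, then $(Az-q)_i\ge0$, because $A_{ii}\ge2\ge q_i$. These equations therefore imply the perturbed system (1). The values $[2^\sigma z_i]_0^1$ indicate the support of $z$, and further Boolean gates produce $u$ and $w$.

Finally, for each variable $y$, including the bits, add an internal variable $\bar y=\max\{0,1-y\}$. Replace each equation $y=[a]_0^1$ by

$$y'=\max\{0,1-a\},\qquad y=\max\{0,1-y'\}.$$

Every original variable then lies in $[0,1]$, so $\bar y=1-y$. In the expression $1-a$, replace each variable $y$ that has a positive coefficient by $1-\bar y$. All equations now have the form (11) with $B\ge0$, and the original variables have $b_k=1$. □

**Theorem 4.** *$\mathrm{STAT}(\Lambda_+)$ is $\mathrm{PLS}^{\mathrm{PPAD}}$-hard, even without fixed charges.*

**Proof.** Take two disjoint copies of the system in Lemma 6, so that $B$ is block diagonal. Write $\beta=(x,\xi,y,\xi')$, where $x,y$ are the bits and $\xi,\xi'$ are the internal coordinates. Let $(u,w)$ and $(u',w')$ be the two outputs.

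Let $\chi(x,w)$ be $1$ if $V(w)\ge V(x)$ and $0$ otherwise. Let $\ell\ge1$ be a Lipschitz constant of $\hat\chi$, and put $C:=5(m+1)$. Define the concave circuits

$$\Theta(x,y,w):=C\big(\hat\chi(x,w)+\ell\delta(w)\big)+\sum_{i=1}^m\min\{y_i+2w_i,\ 3-y_i-2w_i\},$$

$$\psi:=\min\{m+1,\Theta\},$$

$$\phi(\beta):=\min\big\{2C\hat V(x)+\psi(x,y,w),\ \ 2C\hat V(y)+C+\psi(y,x,w')\big\}.$$

On the unit cube, $0\le\psi\le m+1$. For Boolean $y$ and $w$, the sum in $\Theta$ equals $\|y-w\|_1$.

Let $(v,d)$ be a $\Lambda_+$-stationary point of (7), with its multiplier. By Lemma 5, $x$ and $y$ are Boolean. If an output coordinate $\beta_k$ is positive, then $\alpha_k=0$, so $\beta_k=1-(B\beta)_k\le1$. Thus $w,w'\in[0,1]^m$.

*Step 1.* Suppose that $p$ vanishes on the internal indices of one copy. For such an index, $G_k\ge d_k=H_k\ge0$, so feasibility forces $d_k=0$. Only internal rows of $B$ are nonzero, so $B^\top d$ vanishes on the whole copy.

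This has two consequences. First, (9) holds for the bits of that copy. Second, all its internal indices are biactive. For them, $(\alpha_k,\beta_k)\in\Lambda_+$ together with (8) is exactly (11).

*Step 2.* If $V(x)\le V(y)$, the first term of $\phi$ is strictly smaller than the second. Otherwise the second is strictly smaller than the first. We treat the first case; the argument in the second is the same with the copies exchanged.

Near $\beta$, the function $\phi$ does not depend on $\xi'$. Hence $p_{\xi'}=0$, and by Step 1, (9) holds for $y$. Moreover, there are $\theta\in[0,1]$ and a supergradient $\pi$ of $\Theta$, viewed as a function of $\beta$, such that

$$(p_y,p_\xi)=\theta\,(\pi_y,\pi_\xi).$$

Here $\theta>0$ implies $\Theta\le m+1$, and $\theta<1$ implies $\Theta\ge m+1$.

*Step 3.* Suppose that $\theta>0$. Then

$$\hat\chi(x,w)+\ell\delta(w)\le1/5.$$

Let $z$ be the vertex nearest to $w$. We have $|w_i-z_i|\le1/5$, and (2) gives $\chi(x,z)=0$. Thus $V(z)<V(x)$.

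If $z_i=0$, then $y_i+2w_i<3/2$. If $z_i=1$, then $y_i+2w_i>3/2$. Hence $p_{y_i}=\theta(1-2z_i)$, and (9) gives $y=z$. This contradicts $V(x)\le V(y)$.

*Step 4.* Therefore $\theta=0$, so $p_\xi=0$ and $\Theta\ge m+1$. By Step 1 and Lemma 6, $u$ solves $\mathcal E(x)$ and $w=\Sigma(x,u)$ is Boolean. Consequently,

$$m+1\le\Theta=C\chi(x,w)+\|y-w\|_1\le C\chi(x,w)+m.$$

Hence $\chi(x,w)=1$, that is, $V(\Sigma(x,u))\ge V(x)$. The pair $(x,u)$ solves the given problem. □

**Theorem 5.** *Deciding whether an instance has a $\Lambda_S$-stationary point is NP-complete, even without fixed charges.*

**Proof.** Once the signs of all $t_s,g_i,G_k,H_k$ at the point are guessed, the point and its multiplier are solutions of linear systems. The problem is therefore in NP.

Given a Boolean formula, let $U(x)=0$ if $x$ satisfies it and $U(x)=1$ otherwise. Take (7) with $B=0$, $b=\mathbf 1$ and

$$\phi:=\min\{1,\ 2\hat U+3\ell\delta\}.$$

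For a $\Lambda_S$-multiplier, $\beta$ is Boolean by Lemma 5. If $U(\beta)=1$, then $\phi$ is constant near $\beta$, so $p=0$ and $G=H$. All indices are then biactive. This is impossible, since $(\beta_k-1,\beta_k)\notin\Lambda_S$. Thus $\beta$ satisfies the formula.

Conversely, let $x$ satisfy the formula, and let $v$ be a minimizer in Lemma 2(a) for $\beta=x$. Then $(1-2x_k)p_k(v)\ge\ell>0$ for all $k$. Put $d:=\max\{0,-p(v)\}$. For $x_k=0$ we get $H_k=0<G_k$, and for $x_k=1$ we get $G_k=0<H_k$. The values $\beta=x$ and $\alpha=x-\mathbf 1$, with the linear programming multipliers of $v\in Q$, satisfy (4) and (5). No index is biactive, so the point is $\Lambda_S$-stationary. □

**Theorem 6** (Classification). *For instances of (3) and admissible $\Lambda$, the following hold.*

*(a) If $\Lambda\supseteq\mathbb R_+^2$, then $\mathrm{STAT}(\Lambda)$ is solvable in polynomial time.*

*(b) If $\Lambda\in\{\Lambda_T,\Lambda_M,\Lambda_0\}$, then $\mathrm{STAT}(\Lambda)$ is PLS-complete.*

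*(c) $\mathrm{STAT}(\Lambda_+)$ is $\mathrm{PLS}^{\mathrm{PPAD}}$-complete.*

*(d) The existence of a $\Lambda_S$-stationary point is NP-complete.*

*On instances satisfying LICQ, $\mathrm{STAT}(\Lambda)$ is PLS-complete for each of the five sets in (b)–(d).*

**Proof.** The upper bounds in (a)–(c) and under LICQ are Theorem 2. The five sets in (b)–(d) are contained in $\Lambda_T$, so Theorem 3 applies to each of them. Theorems 4 and 5 give the remaining assertions. □

We return to DC models. A function with Lipschitz gradient on a cube is a difference of convex functions. Call a reduction from $\mathrm{STAT}(\Lambda)$ to the problem of Proposition 1(d) a *smooth DC reformulation*. It may add variables, depend on all the data, and ask for exponentially small tolerances. A *descent reformulation* also supplies a starting point, and has to decode only those $\varepsilon$-KKT points whose value does not exceed the starting value.

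**Corollary 1.**

*(a) For $\Lambda\in\{\Lambda_T,\Lambda_M,\Lambda_0\}$, a smooth DC reformulation exists if and only if PLS ⊆ PPAD.*

*(b) For $\Lambda_+$, no descent reformulation exists unless PPAD ⊆ PLS.*

**Proof.** (a) By Theorem 6(b) and Proposition 1(d), such a reduction exists exactly when PLS ⊆ PPAD ∩ PLS.

(b) The descent problem is in PLS, by the membership argument of [15]. Take a sufficiently fine grid that contains the starting point. Send each grid point of larger value to the starting point. Send every other grid point to its rounded projected gradient step, with step size the inverse Lipschitz constant. If the value does not decrease, the unrounded step is an $\varepsilon$-KKT point of no larger value.

A descent reformulation would therefore place the PPAD-hard problem $\mathrm{STAT}(\Lambda_+)$ in PLS. □

## 5. Conclusions

We classified all closed, scale-invariant stationarity conditions between weak and strong stationarity for bounded affine MPVCs with fixed charges and a given feasible point. A condition can be met in polynomial time if it allows both biactive multipliers to be positive. Otherwise it is PLS-hard, even under LICQ. Without a constraint qualification, the two strongest necessary conditions in this family differ. The condition $\Lambda_0$ is exactly as hard as local search, while $\Lambda_+$ is exactly as hard as local search with a fixed point computation in each step.

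These are worst-case statements about exact solutions with multipliers, and the reductions use coefficients of exponential magnitude. We leave open the complexity at inverse-polynomial accuracy and under random perturbation of the data. Extending the upper bounds to nonlinear convex data is also open.

## References

1. Achtziger, W.; Kanzow, C. Mathematical programs with vanishing constraints: Optimality conditions and constraint qualifications. *Math. Program.* **2008**, *114*, 69–99.
2. Hoheisel, T. Mathematical Programs with Vanishing Constraints. Ph.D. Thesis, Universität Würzburg, 2009.
3. Dorsch, D.; Shikhman, V.; Stein, O. Mathematical programs with vanishing constraints: Critical point theory. *J. Glob. Optim.* **2012**, *52*, 591–605.
4. Benko, M.; Gfrerer, H. An SQP method for mathematical programs with vanishing constraints with strong convergence properties. *Comput. Optim. Appl.* **2017**, *67*, 361–399.
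5. Harder, F. New stationarity conditions between strong and M-stationarity for mathematical programs with complementarity constraints. arXiv preprint, 2021.
6. Käming, I.; Mehlitz, P. Approximate stationarity in disjunctive optimization: Concepts, qualification conditions, and application to MPCCs. arXiv:2503.22551, 2025.
7. Kanzow, C.; Schwartz, A. The price of inexactness: Convergence properties of relaxation methods for mathematical programs with complementarity constraints revisited. *Math. Oper. Res.* **2015**, *40*, 253–275.
8. Jeyakumar, V.; Luc, D.T. Nonsmooth calculus, minimality, and monotonicity of convexificators. *J. Optim. Theory Appl.* **1999**, *101*, 599–621.
9. Dempe, S.; Pilecka, M. Necessary optimality conditions for optimistic bilevel programming problems using set-valued programming. *J. Glob. Optim.* **2015**, *61*, 769–788.
10. Mohapatra, R.N.; Sachan, P.; Laha, V. Optimality conditions for mathematical programs with vanishing constraints using directional convexificators. *Axioms* **2024**, *13*, 516.
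11. Li, H.; Cui, Y. Variational theory and algorithms for a class of asymptotically approachable nonconvex problems. arXiv:2307.00780, 2023.
12. Johnson, D.S.; Papadimitriou, C.H.; Yannakakis, M. How easy is local search? *J. Comput. Syst. Sci.* **1988**, *37*, 79–100.
13. Papadimitriou, C.H. On the complexity of the parity argument and other inefficient proofs of existence. *J. Comput. Syst. Sci.* **1994**, *48*, 498–532.
14. Göös, M.; Hollender, A.; Jain, S.; Maystre, G.; Pires, W.; Robere, R.; Tao, R. Separations in proof complexity and TFNP. *J. ACM* **2024**, *71*(4).
15. Fearnley, J.; Goldberg, P.W.; Hollender, A.; Savani, R. The complexity of gradient descent: CLS = PPAD ∩ PLS. *J. ACM* **2023**, *70*(1).
16. Fearnley, J.; Goldberg, P.W.; Hollender, A.; Savani, R. The complexity of computing KKT solutions of quadratic programs. In *Proceedings of STOC*, 2024.
17. Kontogiannis, A.; Pollatos, V.; Kanellopoulos, S.; Mertikopoulos, P.; Pagourtzis, A.; Panageas, I. The computational complexity of finding second-order stationary points. In *Proceedings of ICML*, 2024.
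18. Ghentiyala, S.; Li, Z. Hierarchies within TFNP: Building blocks and collapses. arXiv preprint, 2025.
19. Chen, X.; Deng, X.; Teng, S.-H. Settling the complexity of computing two-player Nash equilibria. *J. ACM* **2009**, *56*(3).
20. Etessami, K.; Yannakakis, M. On the complexity of Nash equilibria and other fixed points. *SIAM J. Comput.* **2010**, *39*, 2531–2597.
21. Schrijver, A. *Theory of Linear and Integer Programming*; Wiley: Chichester, UK, 1986.
22. Mehta, R. Constant rank bimatrix games are PPAD-hard. In *Proceedings of STOC*, 2014.
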